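\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\hat{\bm{\theta}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\lB}{\lambda_{\mathrm{B}}}
\newcommand{\lF}{\lambda_{\mathrm{F}}}
\newcommand{\IB}{\mathcal{I}_{\mathrm{BSCB}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf An Elementary Proof of the Frequentist Validity of Bayesian
Simultaneous Credible Bands for Polynomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A credible band for a dose--response curve is easier to defend when it is also
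a confidence band. Yang, Han, Liu and Hall (2026) showed, by way of the
Bernstein--von Mises theorem, that their Bayesian simultaneous credible band
(BSCB) for polynomial regression is asymptotically equivalent to the
frequentist simultaneous confidence band (FSCB). In this paper, we give a short,
self-contained proof. We compare the posterior with the independent Jeffreys
posterior, under which the studentized coefficient vector has exactly its
sampling distribution. One estimate, based on the inequality $ze^{1-z}\le1$,
controls the point estimator, the bandwidth and the critical constant together.
It places the BSCB between two bands whose coverage is known exactly. The proof
uses no likelihood expansion, tests, contiguity or limit law for the supremum
statistic. The prior may be improper and need not have moments, and the
normalized information matrix need not converge.
\end{abstract}

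\noindent{\it Keywords:} Bayesian simultaneous credible bands, frequentist
coverage, Jeffreys prior, polynomial regression, stable estimation

\section{Introduction}\label{sect-intro}

A simultaneous band describes the uncertainty in a whole regression curve by one
probability statement. In a dose--response study, this allows a dose to be
selected after the curve has been inspected. For polynomial regression with
normal errors, the frequentist simultaneous confidence band (FSCB) has exact
coverage over a covariate interval $(a,b)$ \citep{lwh2008,liu2010}.
\citet{yang2026} introduced a Bayesian simultaneous credible band (BSCB) for the
same problem. Their main result, Theorem~3.1 of their paper, states that the two
bands are asymptotically equivalent, so that the frequentist coverage of a
$(1-\alpha)$ BSCB tends to $1-\alpha$.

The closest existing arguments fall into three groups:
(i) Arguments that start from the Bernstein--von Mises theorem
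\citep[Theorem~10.1]{vaart1998}, whose proof uses local asymptotic normality,
tests and contiguity. \citet{yang2026} take this route, and \citet{mopm2019}
rely on a Bernstein--von Mises property for bands with finitely many
coordinates;
(ii) Laplace-type arguments \citep{walker1969,miller2021}, which obtain
posterior normality from a quadratic expansion of the log-likelihood.
\citet[Theorem~8]{miller2021} deduces coverage when the rescaled credible sets
converge to a fixed set;
(iii) Finite-sample normal approximations \citep{yano2020}, which bound the
coverage error of credible rectangles centered at the least squares estimator.

All three pass through a normal approximation, which leaves two further tasks
for the BSCB. First, the band is built from the posterior mean and covariance,
and these are not controlled by convergence in total variation. Second, the FSCB
is calibrated by a $t$ distribution, so it too must be related to the normal
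approximation.

Two classical ideas suggest a more direct comparison. One is the principle of
stable estimation \citep{els1963}: a prior that is nearly constant where the
likelihood is concentrated gives nearly the same posterior as a flat prior.
\citet{yano2020} also measure the effect of a prior by its lack of flatness. The
other is the exact agreement between posterior and sampling probabilities under
a right-invariant prior \citep{hora1966,severini2002}. It is used by
\citet{marchand2012} to bound coverage in restricted parameter spaces, and it
underlies Theorem~3.2 of \citet{yang2026}, which identifies the BSCB under the
independent Jeffreys prior with the FSCB. Our proof combines these two ideas, and
obtains the asymptotic theorem as a perturbation of the exact one.

The contribution has three parts. First, a single comparison with the Jeffreys
posterior, proved from the explicit likelihood, replaces both the
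Bernstein--von Mises theorem and the treatment of posterior moments. Second, the
critical constants and coverage probabilities are compared at the same sample
size, so no limit distribution has to be identified. Third, the argument covers
improper priors, non-convergent designs and simulated critical constants, and it
extends at once to estimated hyperparameters.

Section~\ref{sect-methods} writes both bands in terms of one pivot.
Section~\ref{sect-theory} states the conditions and the theorems.
Section~\ref{sect-application} applies them to commonly used priors and designs,
and Section~\ref{sect-discussion} discusses their scope. The proofs are given in
full in Appendix~\ref{app}.

\section{Methodology}\label{sect-methods}

\subsection{Preliminaries}

Fix the polynomial order $p$, a finite interval $(a,b)$ and $\alpha\in(0,1)$.
Write $d=p+1$ and $\bx=(1,x,\dots,x^p)^T$. The model is
\begin{equation}\label{eq-model}
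\bY=\bX\bt+\bm e,\qquad \bm e\sim N(0,\sigma^2V),
\end{equation}
where the non-random $n\times d$ matrix $\bX$ has rows $(1,x_l,\dots,x_l^p)$ and
rank $d$, and $V$ is known and positive definite. The parameter is
$\eta=(\bt,\sigma)\in\mathbb R^d\times(0,\infty)$. Its true value is
$\eta_0=(\bt_0,\sigma_0)$, and $P_0$ is the corresponding sampling distribution.
Put $\nu=n-d$ and
\[
A=\bX^TV^{-1}\bX,\qquad \hbt=A^{-1}\bX^TV^{-1}\bY,\qquad
\hat\sigma^2=(\bY-\bX\hbt)^TV^{-1}(\bY-\bX\hbt)/\nu .
\]
Under $P_0$, standard least squares theory gives
\begin{equation}\label{eq-ls}
\hbt\sim N(\bt_0,\sigma_0^2A^{-1})\quad\text{independently of}\quad
\nu\hat\sigma^2/\sigma_0^2\sim\chi^2_\nu .
\end{equation}

For a prior $\Pi$ on $\eta$, the BSCB of \citet{yang2026} is
\[
\IB(x)=\bx^TE(\bt|\bY)\pm\lB\sqrt{\bx^T\Cov(\bt|\bY)\bx},
\]
where $\lB$ is the posterior $(1-\alpha)$ quantile of
\[
S=\sup_{x\in(a,b)}
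\frac{|\bx^T\{\bt-E(\bt|\bY)\}|}{\sqrt{\bx^T\Cov(\bt|\bY)\bx}} .
\]
A $(1-\alpha)$ quantile is the smallest point at which the distribution function
is at least $1-\alpha$. Throughout, $|\cdot|$ is the Euclidean norm and suprema
over $x$ are taken over $(a,b)$.

\subsection{Posterior estimation under the independent Jeffreys prior}

Define the pivot $U=U(\bt)=A^{1/2}(\bt-\hbt)/\hat\sigma$. The likelihood is
proportional to
\begin{equation}\label{eq-lik}
\sigma^{-n}\exp\{-\hat\sigma^2(\nu+|U|^2)/(2\sigma^2)\}.
\end{equation}
Let $W\sim t_\nu(0,I_d)$. Its density is $f_\nu(u)=c_\nu(1+|u|^2/\nu)^{-n/2}$,
where $c_\nu\to(2\pi)^{-d/2}$. For $\nu\ge3$ it has mean zero and covariance
$\nu I_d/(\nu-2)$, so that $E|W|^2\le3d$.

Let $J(d\eta)=d\bt\,d\sigma/\sigma$ be the independent Jeffreys prior.
Integrating \eqref{eq-lik} against $d\sigma/\sigma$ gives a multiple of
$(\nu+|U|^2)^{-n/2}$. Together with \eqref{eq-ls}, this yields the well-known
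matching property
\begin{equation}\label{eq-match}
U(\bt)\mid\bY\sim t_\nu(0,I_d)\ \text{ under the prior }J,\qquad
U(\bt_0)\sim t_\nu(0,I_d)\ \text{ under }P_0 .
\end{equation}

\subsection{Comparison with the frequentist band}

Introduce the standard error $s(x)$, the unit vector $v_x$ and the function $M$
by
\[
s(x)=\hat\sigma\sqrt{\bx^TA^{-1}\bx},\qquad
v_x=\frac{A^{-1/2}\bx}{|A^{-1/2}\bx|},\qquad M(u)=\sup_x|v_x^Tu| .
\]
Then
\begin{equation}\label{eq-pivot}
\bx^T(\bt-\hbt)=s(x)\,v_x^TU .
\end{equation}
Since a nonzero polynomial cannot vanish on $(a,b)$, $M$ is a norm. It satisfies
$M(u)\le|u|$ and $M(v_x)=1$. By \eqref{eq-match} and \eqref{eq-pivot}, for each
non-random $\lambda\ge0$ the band $\mathcal I_\lambda(x)=\bx^T\hbt\pm\lambda s(x)$
has coverage
\begin{equation}\label{eq-exact}
P_0\{\bx^T\bt_0\in\mathcal I_\lambda(x)\ \ \forall x\in(a,b)\}
=P\{M(W)\le\lambda\}=:F(\lambda).
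\end{equation}
As $W$ has a positive density, $F$ is continuous and strictly increasing on
$[0,\infty)$. The FSCB is $\mathcal I_{\lF}$, where $F(\lF)=1-\alpha$. The
objects $M$, $F$ and $\lF$ depend on $n$ and the design, but not on $\bY$.

\section{Theoretical properties}\label{sect-theory}

We state the asymptotic result for a general prior first, and then the exact
result for the prior $J$.

\subsection{Asymptotic property of the general BSCB}

We use the following conditions.
\begin{itemize}
\item[(C1)] For all large $n$, the eigenvalues of $A/n$ lie in a fixed compact
subset of $(0,\infty)$.
\item[(C2)] On some neighborhood of $\eta_0$, the prior $\Pi$ has a Lebesgue
density that is continuous and positive at $\eta_0$.
\item[(C3)] The prior $\Pi$ gives a proper posterior for at least one data set,
of any size, from a model of the form \eqref{eq-model}.
\end{itemize}

\citet{yang2026} list their conditions in a Web Appendix that is not part of the
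arXiv version, and we have not seen it. Their main text describes them as the
standard conditions for the Bernstein--von Mises theorem of \citet{vaart1998}:
identifiability, a locally smooth log-likelihood and non-singular Fisher
information. We take their theorem in this sense, and (C1)--(C3) are then weaker
than its hypotheses. Indeed, the information per observation is
$\sigma_0^{-2}\operatorname{diag}(A/n,2)$, so a non-singular limit implies (C1).
Condition (C2) is the condition on the prior in \citet[Theorem~10.1]{vaart1998}.
Condition (C3) holds for every proper prior, and without it the BSCB never
exists.

\begin{theorem}\label{Th1}
Assume (C1)--(C3). With $P_0$-probability tending to one the BSCB is well
defined, and the following limits hold in $P_0$-probability as $n\to\infty$:
\begin{itemize}
\item[(i)] (point estimator)\quad
$\sup_x|\bx^TE(\bt|\bY)-\bx^T\hbt|/s(x)\to0$;
\item[(ii)] (bandwidth)\quad
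$\sup_x\bigl|\sqrt{\bx^T\Cov(\bt|\bY)\bx}\,/s(x)-1\bigr|\to0$;
\item[(iii)] (critical constant)\quad $\lB-\lF\to0$.
\end{itemize}
Moreover, for every $\eps\in(0,1)$, with probability tending to one,
\begin{equation}\label{eq-sandwich}
\mathcal I_{(1-\eps)\lF}(x)\subset\IB(x)\subset\mathcal I_{(1+\eps)\lF}(x)
\qquad\forall x\in(a,b),
\end{equation}
and
\[
P_0\{\bx^T\bt_0\in\IB(x)\ \ \forall x\in(a,b)\}\to1-\alpha .
\]
The conclusions persist if either critical constant is replaced by the sample
quantile of $L$ independent simulations, where $L=L_n\to\infty$.
\end{theorem}

Theorem~\ref{Th1} is Theorem~3.1 of \citet{yang2026} with its three equivalences
written out. Since $\sup_xs(x)=O_P(n^{-1/2})$, the boundaries of the two bands
differ by $o_P(n^{-1/2})$ uniformly in $x$. The proof shows that replacing $J$
by $\Pi$ has a vanishing effect on the posterior expectation of every function
of $U$ bounded by $1+|U|^2$. Linear functions then give (i), quadratic functions
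give (ii), and indicators give (iii); see Appendix~\ref{app-Th1}.

\subsection{Finite-sample property under the independent Jeffreys prior}

For completeness we record the unperturbed case, which is Theorem~3.2 of
\citet{yang2026}.

\begin{theorem}\label{Th2}
If $\Pi=J$ and $n>p+3$, then the BSCB and the FSCB coincide. They also coincide
for $n\in\{p+2,p+3\}$ if the location and scale matrix of the $t$ posterior are
used in place of its mean and covariance.
\end{theorem}

The convention in the second sentence is needed because the posterior has no
finite covariance when $\nu\le2$. The proof is in Appendix~\ref{app-Th2}.

\section{Application to commonly used priors and designs}
\label{sect-application}

With fixed hyperparameters, the normal-gamma, normal-half-normal and
normal-half-Cauchy priors satisfy (C2) and (C3), as does $J$. For AR(1) errors,
where $V$ has entries $\rho^{|i-j|}/(1-\rho^2)$, the eigenvalues of $V$ lie
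between $(1+|\rho|)^{-2}$ and $(1-|\rho|)^{-2}$. Condition (C1) is then
equivalent to the same condition on $\bX^T\bX/n$.

In practice the hyperparameters may be estimated, or the design may be very
unbalanced. The same proof handles these cases; see Appendix~\ref{app-cor}.

\begin{corollary}\label{Cor}
The conclusions of Theorem~\ref{Th1} hold in each of the following settings.
\begin{itemize}
\item[(a)] Condition (C1) holds and the prior is $\Pi_{h_n}$, where
$h_n=h_n(\bY)$ lies in a fixed compact set $H$ with probability tending to one,
and the $\Pi_h$, $h\in H$, are proper priors with densities that are positive
and jointly continuous in $(h,\eta)$.
\item[(b)] The smallest eigenvalue of $A$ tends to infinity, (C2) holds, and
$\Pi$ has a bounded density with respect to $J$.
\end{itemize}
\end{corollary}

Part (a) covers the five proper priors in Table~1 of \citet{yang2026}, with $g$
of exact order $n$ in the $g$-prior, because their hyperparameters are
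continuous functions of $\hbt$, $\hat\sigma$, $A/n$ and $g/n$. It does not cover
priors whose spread shrinks at the rate $n^{-1/2}$, and neither does the
Bernstein--von Mises theorem. Part (b) covers the three proper families above
with fixed hyperparameters. Their densities with respect to $J$ are at most
constant multiples of $\sigma^{-2\alpha_0-d}e^{-\beta_0/\sigma^2}$,
$\sigma e^{-c\sigma^2}$ and $\sigma/(1+c\sigma^2)$, respectively, where
$\alpha_0$ and $\beta_0$ are the gamma shape and rate and $c>0$.

\section{Discussion}\label{sect-discussion}

The proof is short because the FSCB is itself a credible band. Comparing it with
the BSCB means comparing two posteriors with the same likelihood. Near the true
parameter that likelihood is a common factor and needs no approximation, and
away from it a crude exponential bound is enough. The same bound absorbs the
factor $1+|U|^2$, which is why the posterior mean and covariance need no
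separate argument and the prior needs no moments.

The exact matching property \eqref{eq-match} depends on normal errors with known
$V$, as assumed by \citet{yang2026}. For non-normal errors or nonlinear
dose--response models, the general tools reviewed in Section~\ref{sect-intro}
remain appropriate. Our results concern exact posterior moments and independent
simulation of the critical constant; the error of a finite Markov chain run is a
separate question.

\appendix
\section{Proofs for the theoretical properties}\label{app}

\subsection{Proof for Theorem~\ref{Th1}}\label{app-Th1}

Throughout, $n$ is large, and in particular $\nu\ge3$.

\subsubsection{Comparison with the Jeffreys posterior}

\begin{lemma}\label{lem-compare}
Under (C1)--(C3), with probability tending to one the posterior is proper and
$E(|U|^2|\bY)<\infty$. Moreover,
\begin{equation}\label{eq-compare}
\sup_\phi\bigl|E\{\phi(U)|\bY\}-E\phi(W)\bigr|\to0
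\quad\text{in $P_0$-probability},
\end{equation}
where the supremum is over all Borel functions with $|\phi(u)|\le1+|u|^2$.
\end{lemma}

\begin{proof}
Let $w=d\Pi/dJ$ near $\eta_0$. Multiplying $\Pi$ by a constant does not change
the posterior, so by (C2) we may assume $w(\eta_0)=1$. Put
\[
\tilde\sigma^2=\frac{\nu\hat\sigma^2}{n},\qquad
z=\frac{\tilde\sigma^2}{\sigma^2},\qquad
q=\frac{|U|^2}{\nu}=\frac{(\bt-\hbt)^TA(\bt-\hbt)}{n\tilde\sigma^2},\qquad
\ell=ze^{1-z(1+q)} .
\]
The likelihood \eqref{eq-lik} is proportional to $\ell^{n/2}$. Thus the Jeffreys
posterior is $D^{-1}\ell^{n/2}dJ$, where $D=\int\ell^{n/2}dJ$. The function
$te^{1-t}$ increases to its maximum $1$ at $t=1$ and then decreases. Evaluating
it at $z$ and at $z(1+q)$ gives
\begin{equation}\label{eq-ell}
\ell\le ze^{1-z}\le1,\qquad \ell\le(1+q)^{-1}.
\end{equation}

With $|\Pi-J|$ denoting the variation measure, define
\[
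\Delta=\frac1D\int(1+|U|^2)\,\ell^{n/2}\,d|\Pi-J| .
\]
By \eqref{eq-match}, $D^{-1}\int\phi(U)\ell^{n/2}d\Pi$ is within $\Delta$ of
$E\phi(W)$, and $D^{-1}\int\ell^{n/2}d\Pi$ is within $\Delta$ of $1$. Their
ratio is $E\{\phi(U)|\bY\}$, and $|E\phi(W)|\le1+3d$. Hence, when $\Delta<1$,
the posterior is proper, $E(|U|^2|\bY)$ is finite, and the supremum in
\eqref{eq-compare} is at most $(2+3d)\Delta/(1-\Delta)$. It remains to show that
$\Delta\to0$ in probability.

Fix $\eps>0$. Choose a ball $B$ with center $\eta_0$ and radius $2r<\sigma_0$ on
which $|w-1|\le\eps$. By \eqref{eq-match}, $B$ contributes at most $\eps(1+3d)$
to $\Delta$.

For the complement, work on the event that $\tilde\eta=(\hbt,\tilde\sigma)$ is
within $r$ of $\eta_0$. Its probability tends to one by \eqref{eq-ls} and (C1).
Below, constants are positive, non-random and independent of $n$. On this event,
(C1) places $q$ between two constant multiples of $|\bt-\hbt|^2$. This has three
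consequences.
\begin{enumerate}
\item Outside $B$ we have $|\eta-\tilde\eta|\ge r$, so $\max(q,|z-1|)$ is at
least a constant. By \eqref{eq-ell}, $\ell\le\kappa^2$ there for some constant
$\kappa<1$.
\item On a small ball of constant radius about $\tilde\eta$, the pair $(z,q)$ is
so close to $(1,0)$ that $\ell\ge\kappa$. Hence $D\ge c_1\kappa^{n/2}$.
\item There are constants $k$ and $C_1$ with $\int\ell^k\,d(\Pi+J)\le C_1$. For
a finite measure this follows from $\ell\le1$. In general, a residual sum of
squares is quadratic in $\bt$, so (C3) makes
$\psi=\sigma^{-m}\exp\{-K(1+|\bt|^2)/\sigma^2\}$ integrable under $\Pi$ for some
constants $m$ and $K$. On our event,
$\ell\le C_2\sigma^{-2}\exp\{-c_2(1+|\bt|^2)/\sigma^2\}$. If $2k\ge m$ and
$kc_2\ge K+1$, then $\ell^k/\psi\le C_2^k\sigma^{m-2k}e^{-1/\sigma^2}$, which is
bounded. The same applies to $J$, which also satisfies (C3).
\end{enumerate}
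By \eqref{eq-ell}, $(1+|U|^2)\ell\le\nu(1+q)\ell\le n$. So for $n\ge2k+2$ we
have $(1+|U|^2)\ell^{n/2}\le n\kappa^{n-2k-2}\ell^k$ outside $B$. Since
$|\Pi-J|\le\Pi+J$,
\begin{equation}\label{eq-Delta}
\Delta\le\eps(1+3d)+\frac{C_1\,n\,\kappa^{n-2k-2}}{c_1\,\kappa^{n/2}} .
\end{equation}
The last term tends to zero, and $\eps$ is arbitrary.
\end{proof}

Conditions (C1)--(C3) are not used again in the proof of the theorem.

\subsubsection{Convergence of the point estimator and the bandwidth}

Let $\mu_x$ and $\omega_x$ be the posterior mean and standard deviation of
$v_x^TU$. Apply Lemma~\ref{lem-compare} to $\phi(u)=v_x^Tu$ and
$\phi(u)=(v_x^Tu)^2$, for which $E\phi(W)$ equals $0$ and $\nu/(\nu-2)$. This
gives
\[
\gamma:=\sup_x\bigl(|\mu_x|+|\omega_x-1|\bigr)\to0\quad\text{in probability}.
\]
By \eqref{eq-pivot}, this is (i) and (ii). The same identity shows that
\begin{equation}\label{eq-band}
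S=\sup_x\frac{|v_x^TU-\mu_x|}{\omega_x},\qquad
\IB(x)=\bx^T\hbt+s(x)(\mu_x\pm\lB\omega_x).
\end{equation}

\subsubsection{Convergence of the critical constant}

Let $v$ be any one of the vectors $v_x$, so that $|v^TW|\le M(W)\le|W|$. A
univariate $t$ density is at most $1/2$, whence
$1-\alpha\le P(|v^TW|\le\lF)\le\lF$. Markov's inequality gives
$\alpha\le3d/\lF^2$. Therefore
\begin{equation}\label{eq-bounds}
1-\alpha\le\lF\le R:=\sqrt{3d/\alpha}.
\end{equation}

Fix $\eps\in(0,1)$, and consider the two open Euclidean balls of radius
$\eps\lF/2$ centered at $(1-\eps/2)\lF v$ and $(1+\eps/2)\lF v$. Since $M(v)=1$
and $M\le|\cdot|$, the triangle inequality places them in
\[
\{(1-\eps)\lF<M<\lF\}\quad\text{and}\quad\{\lF<M<(1+\eps)\lF\},
\]
respectively. By \eqref{eq-bounds}, they have radius at least $\eps(1-\alpha)/2$
and lie in $\{|u|\le2R\}$, where
$f_\nu\ge(\inf_\nu c_\nu)e^{-2(1+d)R^2}>0$. So there is a $\delta>0$, depending
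only on $\eps$, $\alpha$ and $d$, such that
\[
F((1-\eps)\lF)+\delta\le1-\alpha\le F((1+\eps)\lF)-\delta .
\]
Apply Lemma~\ref{lem-compare} to the indicators of $\{M\le(1\pm\eps)\lF\}$. With
probability tending to one,
\begin{equation}\label{eq-gap}
P\{M(U)\le(1-\eps)\lF|\bY\}+\frac\delta2<1-\alpha
<P\{M(U)\le(1+\eps)\lF|\bY\}-\frac\delta2 .
\end{equation}
The posterior $(1-\alpha)$ quantile $\lambda^*$ of $M(U)$ then satisfies
$|\lambda^*-\lF|\le\eps R$. Hence $\lambda^*-\lF\to0$ in probability.

When $\gamma<1$, \eqref{eq-band} gives, for every value of $U$,
\begin{equation}\label{eq-S}
\frac{M(U)-\gamma}{1+\gamma}\le S\le\frac{M(U)+\gamma}{1-\gamma}.
\end{equation}
Taking posterior quantiles yields
$(\lambda^*-\gamma)/(1+\gamma)\le\lB\le(\lambda^*+\gamma)/(1-\gamma)$. Since
$\gamma\to0$ and $\lF\le R$, (iii) follows.

Now suppose that $L\to\infty$ independent posterior draws are used. By
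Chebyshev's inequality, the empirical frequencies of the two events in
\eqref{eq-gap} are within $\delta/2$ of their posterior probabilities, except
with probability at most $2/(L\delta^2)$. As \eqref{eq-S} holds for each draw,
the same argument applies to the sample quantiles. Applied to draws of $W$, it
also covers the simulated FSCB constant. Both simulated constants are thus
$\lF+o_P(1)$.

\subsubsection{Convergence of the coverage probability}

We have shown that $\mu_x\pm\lB\omega_x=\pm\lF+o_P(1)$ uniformly in $x$. Since
$\lF\ge1-\alpha$, \eqref{eq-band} gives the inclusions \eqref{eq-sandwich}, with
either exact or simulated constants. Below, $\lF$ is the exact constant.

The density $f_\nu$ decreases along rays. Hence, for $c\ge1$ and $\lambda>0$,
\[
F(c\lambda)=c^d\int_{M(u)\le\lambda}f_\nu(cu)\,du\le c^dF(\lambda).
\]
In particular, $F((1+\eps)\lF)\le(1+\eps)^d(1-\alpha)$ and
$F((1-\eps)\lF)\ge(1-\eps)^d(1-\alpha)$. By \eqref{eq-exact} and
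\eqref{eq-sandwich}, the coverage probability of the BSCB lies between
\[
(1-\eps)^d(1-\alpha)-o(1)\quad\text{and}\quad(1+\eps)^d(1-\alpha)+o(1).
\]
Letting $n\to\infty$ and then $\eps\to0$ completes the proof. \qed

\subsection{Proof for Theorem~\ref{Th2}}\label{app-Th2}

By \eqref{eq-match}, formula \eqref{eq-band} holds with $\mu_x=0$ and a constant
$\omega_x=\omega$. Here $\omega=\sqrt{\nu/(\nu-2)}$ if the covariance is used,
and $\omega=1$ if the scale matrix is used. Thus $\omega S=M(U)$ has posterior
distribution function $F$. It follows that $\omega\lB=\lF$, and so
$\IB=\mathcal I_{\lF}$. \qed

\subsection{Proof for Corollary~\ref{Cor}}\label{app-cor}

In each case it suffices to show that $\Delta\to0$ in the proof of
Lemma~\ref{lem-compare}.

(a) Rescale each $\Pi_h$ so that its density $w_h$ with respect to $J$ equals
$1$ at $\eta_0$. By compactness and joint continuity, one ball $B$ gives
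$|w_h-1|\le\eps$ for all $h\in H$, and the total masses of the rescaled priors
are bounded. Since $\ell\le1$, the constants $k$ and $C_1$ can be chosen
independently of $h$. So \eqref{eq-Delta} holds for all $h\in H$ on the same
event, and in particular for $h_n$ whenever $h_n\in H$.

(b) The contribution of $B$ is unchanged. By the Cauchy--Schwarz inequality, that
of its complement is at most
\[
\sup|w-1|\;\{E(1+|W|^2)^2\}^{1/2}\;P_J(\eta\notin B|\bY)^{1/2},
\]
where $P_J(\cdot|\bY)$ is the Jeffreys posterior. The middle factor is bounded
for $\nu\ge5$. Under $P_J(\cdot|\bY)$ we have $\bt=\hbt+\hat\sigma A^{-1/2}U$
with $U\sim t_\nu(0,I_d)$, and integrating $\bt$ out of \eqref{eq-lik} gives
$\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$. Also $A^{-1}\to0$, so
$(\hbt,\hat\sigma)\to\eta_0$ in probability by \eqref{eq-ls}. Chebyshev's
inequality now shows that the last factor tends to zero in probability. \qed

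\begin{thebibliography}{99}

\bibitem[Edwards et~al.(1963)]{els1963}
Edwards, W., Lindman, H., and Savage, L.~J. (1963).
Bayesian statistical inference for psychological research.
\emph{Psychological Review}, 70, 193--242.

\bibitem[Hora and Buehler(1966)]{hora1966}
Hora, R.~B. and Buehler, R.~J. (1966).
Fiducial theory and invariant estimation.
\emph{Annals of Mathematical Statistics}, 37, 643--656.

\bibitem[Liu(2010)]{liu2010}
Liu, W. (2010).
\emph{Simultaneous Inference in Regression}. CRC Press.

\bibitem[Liu et~al.(2008)]{lwh2008}
Liu, W., Wynn, H.~P., and Hayter, A.~J. (2008).
Statistical inferences for linear regression models when the covariates have
functional relationships: polynomial regression.
\emph{Journal of Statistical Computation and Simulation}, 78, 315--324.

\bibitem[Marchand and Strawderman(2012)]{marchand2012}
Marchand, \'E. and Strawderman, W.~E. (2012).
On Bayesian credible sets in restricted parameter space problems and lower
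bounds for frequentist coverage. arXiv:1208.0028.

\bibitem[Miller(2021)]{miller2021}
Miller, J.~W. (2021).
Asymptotic normality, concentration, and coverage of generalized posteriors.
\emph{Journal of Machine Learning Research}, 22(168), 1--53.

\bibitem[Montiel Olea and Plagborg-M{\o}ller(2019)]{mopm2019}
Montiel Olea, J.~L. and Plagborg-M{\o}ller, M. (2019).
Simultaneous confidence bands: theory, implementation, and an application to
SVARs. \emph{Journal of Applied Econometrics}, 34, 1--17.

\bibitem[Schwartz(1965)]{schwartz1965}
Schwartz, L. (1965). On Bayes procedures.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4,
10--26.

\bibitem[Severini et~al.(2002)]{severini2002}
Severini, T.~A., Mukerjee, R., and Ghosh, M. (2002).
On an exact probability matching property of right-invariant priors.
\emph{Biometrika}, 89, 952--957.

\bibitem[van der Vaart(1998)]{vaart1998}
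van der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Walker(1969)]{walker1969}
Walker, A.~M. (1969).
On the asymptotic behaviour of posterior distributions.
\emph{Journal of the Royal Statistical Society, Series B}, 31, 80--88.

\bibitem[Yang et~al.(2026)]{yang2026}
Yang, F., Han, Y., Liu, W., and Hall, I. (2026).
Bayesian simultaneous credible bands for polynomial regression.
arXiv:2606.28015.

\bibitem[Yano and Kato(2020)]{yano2020}
Yano, K. and Kato, K. (2020).
On frequentist coverage errors of Bayesian credible sets in moderately high
dimensions. \emph{Bernoulli}, 26, 616--641.

\end{thebibliography}

\section*{Note on attribution}
Steps 1 and 2 in the proof of Lemma~\ref{lem-compare} set an exponential upper
bound on the numerator against a slower exponential lower bound on the
denominator. This is the standard device of posterior consistency proofs; see
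\citet{schwartz1965} and \citet[Theorem~2]{miller2021}. The division of the
equivalence into point estimator, bandwidth and critical constant is due to
\citet{yang2026}.

\end{document}
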